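# Strongly consistent estimation of the missing mass for dependent features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a feature model each observation is a finite random set $Y$, and the missing mass is the conditional expected number of new features in the next observation. Suppose that the feature probabilities $p_1\ge p_2\ge\cdots$ are regularly varying with index $\alpha\in(0,1)$. If features are displayed independently, the Good–Turing estimator is known to be strongly consistent under multiplicative loss. We ask what happens when the features of an observation depend on each other arbitrarily. We prove that the Good–Turing estimator is strongly consistent if and only if $\mathbb E[1/p_{|Y|}]<\infty$, and that another estimator does strictly better. Given a bound $\mathbb P(|Y|\ge j)=O(h(j)p_j)$, we find an integral test that decides whether any strongly consistent estimator exists. For power-law probabilities the test is $\int^\infty h(y)^{1/(1-\alpha)}\,dy/y<\infty$, whereas Good–Turing requires $\int^\infty h(y)\,dy/y<\infty$. Whenever the test is passed, it suffices to delete from the Good–Turing estimator the singletons of a bounded number of observations. The main tool is a distribution-free maximal inequality for the error of this trimmed estimator.

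## 1 Introduction

Feature models describe data in which each sampling unit carries several labels from a large collection. Examples are the species found in a trap (Colwell et al., 2012), the variants in a genome (Ionita-Laza et al., 2009) and the participants in an interaction (Crane and Dempsey, 2018). We label features by positive integers and take the observations $Y_1,Y_2,\dots$ to be independent copies of a finite random set $Y$. We write $p_j=\mathbb P(j\in Y)$ and assume $\sum_jp_j<\infty$. The Bernoulli product model adds the assumption that the events $\{j\in Y\}$ are independent. This is often unrealistic, since species share habitats and variants are inherited together.

Let $X_{n,j}$ be the number of sets among $Y_1,\dots,Y_n$ that contain $j$. Whatever the dependence between features, the conditional expected number of new features in $Y_{n+1}$ is the missing mass
$$M_n=\sum_{j\ge1}p_j\mathbf 1\{X_{n,j}=0\}.$$
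Its classical estimator, which goes back to Good (1953), is $\hat M_n=K_{n,1}/n$, where $K_{n,1}$ counts the singletons, i.e. the features seen exactly once. Because $M_n\to0$, we call an estimator $\hat T_n$ *strongly consistent* if $\hat T_n/M_n\to1$ almost surely. Almost sure convergence also holds along sample sizes chosen from the data, as in the stopping rule of Ayed et al. (2019b).

In species sampling, where $|Y|=1$, no estimator is consistent for all distributions (Mossel and Ohannessian, 2015), but $\hat M_n$ is strongly consistent under regular variation (Ohannessian and Dahleh, 2012; see also Ben-Hamou et al., 2017). Ayed et al. (2019a) proved both statements for the Bernoulli product model. The closest work on dependent features is Eriksson (2026). For sets of bounded size, he obtains concentration inequalities for the numbers of singletons and of distinct features, together with rates for predicting new features. He also notes that, in the absence of any restriction, one large rare set can make prediction hopeless. The general leave-one-out bounds of Chatterjee et al. (2025) and Feldman et al. (2026) concern additive errors for bounded targets.

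In this paper we keep regular variation, drop both independence and boundedness, and determine when strong consistency is possible. For $\hat M_n$, the dependence matters only through the law of the size $|Y|$: with the probabilities ranked, the exact condition is $\mathbb E[1/p_{|Y|}]<\infty$. To go beyond this condition, let $D_{n,i}$ be the number of singletons that belong to $Y_i$, and define
$$\hat M_n^{(r)}=\frac1n\min_{|I|\le r}\ \sum_{i\le n,\ i\notin I}D_{n,i}.\tag{1.1}$$
This is the Good–Turing estimator with its $r$ largest terms removed. We show that, with any fixed $r>\alpha/(1-\alpha)$, it is strongly consistent under a given tail bound on $|Y|$ as soon as any estimator is. This holds even if the competing estimator knows the ranked probabilities. For example, suppose that $p_j$ is proportional to $j^{-1/\alpha}$ and that $\mathbb P(|Y|\ge j)=O(p_j(\log j)^{-\beta})$. Good–Turing is strongly consistent for all such laws if and only if $\beta>1$. The trimmed estimator is so for $\beta>1-\alpha$, and no estimator is for $\beta\le1-\alpha$.

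Removing a few extreme terms to recover a strong law is an idea due to Mori (1976), for sums of independent variables. Here the terms are dependent, the target is random, and the gain from trimming stops after finitely many terms. Moreover, the argument of Ayed et al. (2019a), which shows that $K_{n,1}$ and $M_n$ are each equivalent to their means, is not available. There are laws for which (1.1) is strongly consistent although $\liminf M_n/\mathbb E[M_n]=0$ almost surely.

Section 2 introduces the integral test and proves that no estimator is strongly consistent when it fails. Section 3 develops concentration inequalities for dependent features. Section 4 applies them to the Good–Turing estimator and its trimmed versions.

## 2 Non existence of strongly consistent estimators under dependence

We write $f\simeq g$ if $f/g\to1$, $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Fix a sequence $1\ge p_1\ge p_2\ge\dots>0$ that is regularly varying with index $\alpha\in(0,1)$. This means that $p_j\simeq j^{-1/\alpha}\ell(j)$ with $\ell$ slowly varying. Put
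$$p_0=1,\qquad p(y)=p_{\lceil y\rceil},\qquad R(y)=\int_y^\infty p(x)\,dx,$$
so that $R(m)=\sum_{j>m}p_j$ for integer $m$. By Karamata's theorem and Potter's bounds (Bingham et al., 1987, Section 1.5), $R$ varies regularly with exponent $1-1/\alpha$, and
$$R(y)\asymp yp(y),\qquad (x/y)^{\gamma'}\lesssim \frac{R(y)}{R(x)}\lesssim (x/y)^{\gamma}\qquad(1\le x\le y)\tag{2.1}$$
whenever $0<\gamma<1/\alpha-1<\gamma'$. In particular, $R$ and $p$ decay geometrically along geometric sequences.

A set of size at least $2j$ contains at least $j$ features of rank greater than $j$. Hence every law with these feature probabilities satisfies $\mathbb P(|Y|\ge 2j)\le R(j)/j\lesssim p_{2j}$. We classify laws by how much they improve on this bound.

**Definition 2.1.** An *envelope* is a continuous, nonincreasing, slowly varying function $h:[0,\infty)\to(0,1]$ with $h(0)=1$. The class $\mathscr P(p,h)$ consists of all laws of $Y$ whose feature probabilities are a rearrangement of $(p_j)_{j\ge1}$ and which satisfy $\mathbb P(|Y|\ge j)=O(h(j)p_j)$.

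Let $b(y)\le y$ be the unique solution of
$$h(b)R(b)=R(y).\tag{2.2}$$
It increases to infinity with $y$. Sets of size at least $x$ contribute $O(h(x)R(x))$ to $\mathbb E|Y|$. Thus $b(y)$ is, up to constants, the largest size of sets that can carry all the mass of the features of rank greater than $y$. Our test is based on
$$\mathcal I(p,h)=\int_1^\infty \frac{h(y)\,b(y)}{y^2}\,dy .$$
Since $b$ is monotone and $h$ is slowly varying, for any $a>1$ this integral is finite if and only if $\sum_kh(a^k)b(a^k)a^{-k}$ is finite.

**Theorem 2.1.** *Suppose that $\mathcal I(p,h)=\infty$. For every estimator $\hat T_n$, possibly depending on $p$ and $h$, there is a law in $\mathscr P(p,h)$ under which*
$$\limsup_{n\to\infty}\left|\frac{\hat T_n}{M_n}-1\right|\ge\varepsilon_\alpha\quad\text{almost surely},$$
*where $\varepsilon_\alpha=(1-2^{2-1/\alpha}+3^{1-1/\alpha})/3$.*

The constant $\varepsilon_\alpha$ is positive by strict convexity of $x\mapsto x^{1-1/\alpha}$. The case $h\equiv1$ shows that regular variation alone is not enough once features may be dependent.

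### 2.1 Proof of Theorem 2.1

As in Mossel and Ohannessian (2015) and Ayed et al. (2019a), we draw the law at random and show that the sample leaves the missing mass undetermined. In their constructions the cause is a light tail. In ours it is one large observation, which covers all the frequent features and leaves uncovered a group about which nothing has been learned. We use the following form of the second moment argument of Kochen and Stone (1964).

**Lemma 2.1.** *Let $E_k\subset E_k'$, where the $E_k'$ are independent, $\sum_k\mathbb P(E'_k)=\infty$ and $\mathbb P(E_k)\ge c\,\mathbb P(E'_k)$ for some $c>0$. Then infinitely many $E_k$ occur with probability at least $c^2$.*

*Proof.* Let $\Lambda=\sum_{k=m}^{m'}\mathbb P(E'_k)$. The variable $\sum_{k=m}^{m'}\mathbf 1_{E_k}$ has mean at least $c\Lambda$ and second moment at most $\Lambda^2+\Lambda$. It is therefore positive with probability at least $c^2\Lambda/(\Lambda+1)$. Let $m'\to\infty$ and then $m\to\infty$. $\square$

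*Step 1: a family of laws.* All intervals in this proof are intervals of integers. For $k\ge k_0$ let
$$B_k=(3^k,3^{k+1}],\qquad A_k=(3^{k_0},2\cdot3^k].$$
For $\theta\in\{0,1\}^{\{k_0,k_0+1,\dots\}}$, obtain the rearrangement $p^\theta$ of $p$ by exchanging the two halves of $B_k$ whenever $\theta_k=1$.

Take $k_0$ so large that $b(3^{k_0})\ge1$. Split $B_k$ into $N_k\asymp3^k/b(3^k)$ blocks with at most $b(3^k)$ elements each, and set
$$\beta_k=N_kp_{3^k}\asymp \frac{R(3^k)}{b(3^k)},\qquad \pi_k=\delta\, h(3^k)p_{3^k}.$$
By (2.1), $\sum_{i\ge k}\pi_i\lesssim\pi_k$, and we can fix $\delta\in(0,1)$ such that $\sum_{i\ge k}\pi_i\le p_{3^{k+1}}$ for all $k$. Increase $k_0$ until $\sum_{k\ge k_0}(\pi_k+\beta_k)\le1$. For $j\in B_k$, the number $w_j=\sum_{i:\,j\in A_i}\pi_i$ then satisfies $w_j\le p_j^\theta\le p_{3^k}$.

Let $P_\theta$ be the law of $Y=Y'\cup Y''$. The set $Y'$ contains each $j\le3^{k_0}$ independently with probability $p_j$. The independent set $Y''$ has one of the following mutually exclusive types.

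- With probability $\pi_k$, it equals $A_k$.
- Each block of $B_k$ is selected with probability $p_{3^k}$. In that case $Y''$ is a subset of the block, containing each of its elements $j$ independently with probability $(p_j^\theta-w_j)/p_{3^k}$.
- With the remaining probability, it is empty.

By construction, $P_\theta(j\in Y)=p_j^\theta$ for every $j$.

*Step 2: the size of $Y$.* For $y\ge1$, let $k_1$ be the least $k\ge k_0$ with $b(3^k)\ge y$. Then
$$\mathbb P(|Y''|\ge y)\le\sum_{k:\,2\cdot3^k\ge y}\pi_k+\sum_{k\ge k_1}\beta_k\lesssim h(y)p(y)+\frac{R(3^{k_1})}{y}.$$
By (2.2), $R(3^{k_1})\le h(y)R(y)$, so the right side is $O(h(y)p(y))$. Since $|Y'|$ is bounded, $P_\theta\in\mathscr P(p,h)$. So far we have not used $\mathcal I(p,h)=\infty$.

*Step 3: uninformative samples.* The law of the types does not depend on $\theta$. We realize the samples for all $\theta$ on one probability space, using the same types and the same uniform variables to decide inclusions. Attach to the observations the arrival times of an independent unit rate Poisson process.

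Let $\sigma_k$ be the first arrival of type $A_k$, and $\rho_k$ the first time at which a block of $B_k$ is selected. All these times are independent and exponential, with rates $\pi_k$ and $\beta_k$. Define
$$E_k'=\{\sigma_k<\rho_k\},\qquad E_k=E'_k\cap\Big\{\sigma_k<\inf_{i>k}\sigma_i\Big\}.$$
As $\pi_k\le\beta_k$,
$$\mathbb P(E_k)=\frac{\pi_k}{\beta_k+\sum_{i\ge k}\pi_i}\asymp\mathbb P(E'_k)\asymp\frac{\pi_k}{\beta_k}\asymp\frac{h(3^k)b(3^k)}{3^k}.$$
These terms are not summable. By Lemma 2.1, infinitely many $E_k$ occur with positive probability. This is a tail event for the pairs $(\sigma_k,\rho_k)$, so it has probability one.

*Step 4: conclusion.* Fix an outcome for which infinitely many $E_k$ occur and every $j\le3^{k_0}$ is eventually seen. Take a large $k$ for which $E_k$ occurs, and let $n_k$ be the index of the first observation of type $A_k$. These indices are distinct, so they tend to infinity.

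No block of $B_k$ has been selected by then, so $Y_1,\dots,Y_{n_k}$ do not depend on $\theta_k$. They cover $[1,2\cdot3^k]$ and miss the upper half of $B_k$. Hence $M_{n_k}\le R(3^k)$ for every $\theta$, while changing $\theta_k$ changes $M_{n_k}$ by
$$R(3^k)-2R(2\cdot3^k)+R(3^{k+1})\simeq3\varepsilon_\alpha R(3^k).$$
For large $k$, the common value of $\hat T_{n_k}$ cannot have relative error below $\varepsilon_\alpha$ for both values of $\theta_k$.

Let $\Theta_m$ be the set of $\theta$ for which $|\hat T_n/M_n-1|<\varepsilon_\alpha$ for all $n\ge m$, and let $f_k$ flip the $k$-th coordinate. We have shown that $\Theta_m\cap f_k\Theta_m=\emptyset$ for infinitely many $k$. Under the fair coin measure $\mu$, approximation by cylinder sets gives $\mu(\Theta_m\triangle f_k\Theta_m)\to0$ as $k\to\infty$. Therefore $\mu(\Theta_m)=0$ for every $m$. By Fubini's theorem, the conclusion of Theorem 2.1 holds under $P_\theta$ for $\mu$-almost every $\theta$. $\square$

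## 3 Concentration inequalities for dependent features

In this section $Y$ has an arbitrary law with $\mathbb E|Y|<\infty$, and $p_j=\mathbb P(j\in Y)$. Regular variation is not assumed.

We use the standard Poisson embedding (see, e.g., Janson, 2018). Observation $Y_i$ arrives at the $i$-th point $\tau_i$ of an independent unit rate Poisson process. For the observations that have arrived by time $s$, let $X_j(s)$ be the count of feature $j$, $K(s)$ the number of distinct features, $M(s)$ the missing mass, and $S_r(s)$ the trimmed number of singletons. Thus
$$M(\tau_n)=M_n,\qquad S_r(\tau_n)=n\hat M^{(r)}_n.$$
The Poisson process $\Pi=\{(\tau_i,Y_i)\}$ satisfies the Mecke formula (Last and Penrose, 2017, Theorem 4.1). For $f\ge0$ and $Y$ independent of $\Pi$, it reads
$$\mathbb E\sum_if(\tau_i,Y_i,\Pi)=\int_0^\infty\mathbb E f\big(\tau,Y,\Pi\cup\{(\tau,Y)\}\big)\,d\tau.\tag{3.1}$$

We begin with sets of bounded size and use the inequality of Finner (1992). If $f_1,\dots,f_m\ge0$ are functions of independent variables, and each variable affects at most $d\ge1$ of them, then $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^d)^{1/d}$. The resulting tail bound is of the kind known for read-$k$ families (Gavinsky et al., 2015).

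**Lemma 3.1.** *Suppose that $|Y|\le d$. Let $Z=\sum_jZ_j$ have finite mean, where $Z_j\in[0,x]$ is a function of the process $X_j(\cdot)$. For $0<\delta\le1$ and $w>0$,*
$$\mathbb P(|Z-\mathbb EZ|>\delta\,\mathbb EZ+w)\le2e^{-\delta w/(dx)}.$$

*Proof.* If $d<1$, then $Z$ is constant. Otherwise, classify the observations by their intersections with $\{1,\dots,m\}$. The arrival processes of the classes are independent, and each affects at most $d$ of $Z_1,\dots,Z_m$. By convexity, $\mathbb Ee^{zZ_j/x}\le\exp\{(e^z-1)\mathbb EZ_j/x\}$ for real $z$. Finner's inequality, followed by Fatou's lemma as $m\to\infty$, gives
$$\mathbb Ee^{zZ/(dx)}\le\exp\{(e^z-1)\mathbb EZ/(dx)\}.$$
Apply Markov's inequality with $z=\pm\delta$, and use $e^z-1-z\le z^2$ for $|z|\le1$. $\square$

**Lemma 3.2.** *Let $t>0$, and suppose that $|Y|\le d$ and $tp_j\le x$ for all $j$, where $x\ge1$. For $\varepsilon\in(0,1)$ and $w>0$,*
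$$\mathbb P\big(\exists s\in[t,2t]:\ |S_0(s)-sM(s)|>\varepsilon sM(s)+w\big)\le Cx\,e^{-cw/(dx)},$$
*where $c,C>0$ depend only on $\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/12$ and split $[t,2t]$ into $\lceil x/\delta\rceil$ equal intervals. On one such interval $[s_0,s_1]$,
$$\#\{j:X_j(s_0)=X_j(s_1)=1\}\le S_0(s)\le\#\{j:X_j(s_0)\le1\le X_j(s_1)\},$$
$$s_0M(s_1)\le sM(s)\le s_1M(s_0).$$
Let $m=\sum_js_0p_je^{-s_0p_j}$. Both lower bounds have mean $\sum_js_0p_je^{-s_1p_j}\ge(1-\delta)m$. Both upper bounds have mean at most $\sum_js_1p_je^{-s_0p_j}\le(1+\delta)m$.

Lemma 3.1 applies to all four bounds, with summands in $[0,2x]$. Outside an event of probability $8e^{-\delta w/(6dx)}$, they all lie within $3\delta m+w/3$ of $m$. Then, throughout the interval, $m\le2sM(s)+2w/3$ and
$$|S_0(s)-sM(s)|\le6\delta m+2w/3\le\varepsilon sM(s)+w.$$
A union bound over the intervals completes the proof. $\square$

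We now remove both boundedness assumptions. For $r=0$ the next result resembles the inequality of Fuk and Nagaev (1971), and each trimmed term raises the power of the bound by one.

**Proposition 3.1.** *Fix $\varepsilon\in(0,1)$, an integer $r\ge0$ and $\kappa\ge1$, and let $\psi(x)=\min(x,x^\kappa)$. There is a constant $C=C(\varepsilon,r,\kappa)$ such that, for every law of $Y$ and all $t,v>0$,*
$$\mathbb P\big(\exists s\in[t,2t]:\ |S_r(s)-sM(s)|>\varepsilon\,(sM(s)+v)\big)\le C\lambda^{r+1},\qquad\lambda=t\,\mathbb E\psi(|Y|/v).\tag{3.2}$$

*Proof.* We may assume that $\lambda$ is positive and smaller than a constant depending on $\varepsilon,r,\kappa$. For $0<y\le1$, the definition of $\psi$ gives
$$t\,\mathbb P(|Y|\ge yv)\le\lambda y^{-\kappa},\qquad t\,\mathbb E\big[|Y|\,\mathbf 1\{|Y|\ge yv\}\big]\le\lambda vy^{-\kappa}.\tag{3.3}$$
Let $L=\lfloor\lambda^{-1/(8\kappa)}\rfloor$, so that $\lambda L^{4\kappa}\le\sqrt\lambda$. We truncate the observations at a size that depends on the probability of the feature under consideration. For integers $x\ge L$ put $d_x=v/x^4$, and partition the features into
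$$I_L=\{j:tp_j\le L\},\qquad I_x=\{j:x-1<tp_j\le x\}\quad(x>L).$$
Let $S^x(s)$ count the singletons at time $s$ that lie in $I_x$ and belong to an observation of size at most $d_x$. Let
$$M^x(s)=\sum_{j\in I_x}\mathbb P(j\in Y,\,|Y|\le d_x)\,\mathbf 1\{X_j(s)=0\}.$$

*Step 1: the truncated quantities.* Fix $x$ and condition on the observations of size greater than $d_x$, with their arrival times. These are independent of the rest of $\Pi$. Their union $U(s)$ up to time $s$ takes at most $N+1$ values on $[t,2t]$, where $N$ is their number up to time $2t$. By (3.3), $\mathbb EN\le2x^{4\kappa}$.

For a fixed set $U$, replace $Y_i$ by $(Y_i\cap I_x)\setminus U$ if $|Y_i|\le d_x$, and by $\emptyset$ otherwise. Whenever $U(s)=U$, the singleton count and the missing mass of this modified sample are $S^x(s)$ and $M^x(s)$. Apply Lemma 3.2 with $d=d_x$ and $w=v/x^2$ to each value of $U$. We obtain
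$$|S^x(s)-sM^x(s)|\le\varepsilon sM^x(s)+v/x^2\quad\text{for all }s\in[t,2t],\tag{3.4}$$
except with probability at most $Cx^{4\kappa+1}e^{-cx}$.

*Step 2: the truncation errors.* For $x>L$, let $V_x$ count the pairs $(i,j)$ such that $\tau_i\le2t$, $|Y_i|>d_x$, $j\in Y_i\cap I_x$, and no other observation up to time $t$ contains $j$. Also let
$$V_x'=2t\sum_{j\in I_x}\mathbb P(j\in Y,\,|Y|>d_x)\,\mathbf 1\{X_j(t)=0\}.$$
By (3.1) and (3.3),
$$\mathbb EV_x=\mathbb EV'_x=2t\sum_{j\in I_x}\mathbb P(j\in Y,\,|Y|>d_x)e^{-tp_j}\le2vx^{4\kappa}e^{1-x}.$$
So $V_x,V_x'\le v/x^2$, except with probability at most $Cx^{4\kappa+2}e^{-x}$.

Let $S^*(s)$ count all singletons that belong to observations of size at most $d_L$. For $s\in[t,2t]$,
$$0\le S^*(s)-\sum_{x\ge L}S^x(s)\le\sum_{x>L}V_x,\qquad 0\le sM(s)-\sum_{x\ge L}sM^x(s)\le2\sqrt\lambda\,v+\sum_{x>L}V'_x.$$
Here $2\sqrt\lambda\,v$ bounds the contribution of $I_L$, by (3.3). Summing (3.4) over $x$, we find that for small $\lambda$ and all $s\in[t,2t]$,
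$$|S^*(s)-sM(s)|\le\varepsilon sM(s)+v\Big(2\sqrt\lambda+3\sum_{x\ge L}x^{-2}\Big)\le\varepsilon sM(s)+\varepsilon v/2.\tag{3.5}$$
The exceptional probability is at most $C\sum_{x\ge L}x^{4\kappa+2}e^{-cx}$, which is $O(\lambda^{r+1})$ by the choice of $L$.

*Step 3: trimming.* Put $\delta=\varepsilon/(4r+2)$. By (3.3), the numbers of observations up to time $2t$ of size greater than $d_L$ and greater than $\delta v$ are Poisson, with means at most $2\sqrt\lambda$ and $2\lambda\delta^{-\kappa}$. A Poisson variable with mean $m$ is at least $k$ with probability at most $m^k$. So, except with probability $O(\lambda^{r+1})$, these numbers are at most $2r+1$ and $r$ respectively.

On that event, removing the observations larger than $\delta v$ is one of the choices allowed in (1.1). Hence $S_r(s)\le S^*(s)+(2r+1)\delta v$. Conversely, any $r$ observations contribute at most $rd_L$ to $S^*(s)$, so $S_r(s)\ge S^*(s)-rd_L$. For small $\lambda$ this gives $|S_r(s)-S^*(s)|\le\varepsilon v/2$, and (3.2) follows from (3.5). $\square$

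## 4 An optimal trimmed estimator for regularly varying feature probabilities

We return to the sequence $p$ of Section 2. The estimators in this section do not use the labels, so we may assume that $\mathbb P(j\in Y)=p_j$. Take $\kappa=1+1/\alpha$ in Proposition 3.1, and define the nonincreasing function
$$G(v)=v\,\mathbb E\psi(|Y|/v)=\mathbb E\big[|Y|\min(1,|Y|/v)^{1/\alpha}\big].$$
Throughout, $t$ and $J$ range over $\{1,2,4,\dots\}$.

To turn (3.2) into a bound on the relative error, we must choose $v\lesssim sM(s)$. A single large observation can make $M(s)$ much smaller than its mean, so $v$ has to depend on the sample. The series in the next proposition is the cost of this dependence.

**Proposition 4.1.** *The estimator $\hat M^{(r)}_n$ is strongly consistent if*
$$\sum_J\frac{G(J)}{JR(J)}\int_0^J\min\Big\{1,\frac{G(y)}{R(J)}\Big\}^r\,dy<\infty.\tag{4.1}$$

*Proof.* *Step 1: the scales.* Let $J_t$ be the least $J$ with $tR(J)\le J$. For $J\ge J_t$ put
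$$v(t,J)=tR(J)\le J,\qquad\lambda(t,J)=\frac{G(v(t,J))}{R(J)},\qquad q(t,J)=\frac{tG(J)}J\min\{1,\lambda(t,J)\}^r.$$
Note that $\lambda(t,J)$ is the value of $\lambda$ in (3.2) for $v=v(t,J)$. Since $G$ is nonincreasing,
$$q(t,J)\le\frac{2G(J)}{JR(J)}\int_{v(t,J)/2}^{v(t,J)}\min\Big\{1,\frac{G(y)}{R(J)}\Big\}^r dy.$$
For fixed $J$ these intervals of integration do not overlap. So (4.1) gives $\sum_t\sum_{J\ge J_t}q(t,J)<\infty$.

By the minimality of $J_t$ and (2.1), $v(t,J_t)\asymp J_t$. Since $\psi(ax)\le a^\kappa\psi(x)$ for $a\ge1$, it follows that $\lambda_t:=\lambda(t,J_t)\lesssim tG(J_t)/J_t$. Hence $\min(1,\lambda_t)^{r+1}\lesssim q(t,J_t)$, and therefore
$$\sum_t\lambda_t^{r+1}<\infty.\tag{4.2}$$

*Step 2: a lower bound on the missing mass.* Let $J^*_t$ be the largest power of two not exceeding $\max\{J_t,\max_{\tau_i\le2t}|Y_i|\}$. For $t$ so large that $\lambda_t\le1$, put $d=v(t,J_t)\lambda_t^{1/(2\kappa)}$. By (3.3), at most $2r+1$ observations up to time $2t$ are larger than $d$, except with probability $(2\sqrt{\lambda_t})^{2r+2}$.

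The number of features displayed by the other observations has mean at most $J_t+2tR(J_t)\le3J_t$. By Lemma 3.1 with $x=\delta=1$ and $w=J_t$, it exceeds $7J_t$ with probability at most $2\exp(-\lambda_t^{-1/(2\kappa)})$.

Both exceptional probabilities are summable by (4.2). So, almost surely, $K(2t)\le(4r+9)J_t^*$ for all large $t$. Removing any $m$ features leaves mass at least $R(m)$. Therefore
$$sM(s)\ge tR(K(2t))\ge c\,v(t,J^*_t)\qquad(t\le s\le2t),\tag{4.3}$$
with $c>0$ depending only on $p$ and $r$.

*Step 3: the error at the random scale.* Fix $\varepsilon\in(0,1)$, and let $\mathcal E(t,J)$ be the event in (3.2) with $v=v(t,J)$. If $J_t^*=J>J_t$, then some observation up to time $2t$ has size at least $J$. By (3.1),
$$\mathbb P\big(\mathcal E(t,J),\,J^*_t=J\big)\le2t\,\mathbb P(|Y|\ge J)\,\sup_{\tau,A}\mathbb P\big(\Pi\cup\{(\tau,A)\}\in\mathcal E(t,J)\big).\tag{4.4}$$
We claim that the supremum is $O(\min\{1,\lambda(t,J)\}^r)$. This is trivial for $r=0$, so let $r\ge1$.

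Before time $\tau$ the added observation has no effect. From time $\tau$ on, the missing mass equals that of the sample $(Y_i\setminus A)$, computed under the law of $Y\setminus A$. The numbers of singletons in the original observations also equal those of this sample. The added observation contributes one further nonnegative term. So the trimmed count lies between the values of $S_r(s)$ and $S_{r-1}(s)$ for $(Y_i\setminus A)$.

Now apply Proposition 3.1 to $Y$ with trimming level $r$, and to $Y\setminus A$ with levels $r$ and $r-1$. Since $|Y\setminus A|\le|Y|$, the claim follows.

As $\mathbb P(|Y|\ge J)\le G(J)/J$, the right side of (4.4) is $O(q(t,J))$. Consequently,
$$\sum_t\mathbb P\big(\mathcal E(t,J^*_t)\big)\lesssim\sum_t\lambda_t^{r+1}+\sum_t\sum_{J>J_t}q(t,J)<\infty.$$
By the Borel–Cantelli lemma and (4.3), almost surely
$$|S_r(s)-sM(s)|\le\varepsilon(1+1/c)\,sM(s)$$
for all large $s$. Take $s=\tau_n$, use $\tau_n/n\to1$, and let $\varepsilon\to0$ along a sequence. $\square$

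Our first application characterizes the strong consistency of the Good–Turing estimator for each individual law.

**Theorem 4.1.** *Let $Y$ have any law whose ranked feature probabilities $(p_j)$ are regularly varying with index $\alpha\in(0,1)$.*

*(i) If $\mathbb E[1/p_{|Y|}]<\infty$, then $\hat M_n$ is strongly consistent, and so is $\hat M_n^{(r)}$ for every $r$.*

*(ii) If $\mathbb E[1/p_{|Y|}]=\infty$, then almost surely $\hat M_n/M_n$ does not converge to $1$.*

*Proof.* (i) By (2.1), $\sum_J\min(1,j/J)^{1/\alpha}/R(J)\lesssim1/R(j)$ for $j\ge1$. Hence
$$\sum_J\frac{G(J)}{R(J)}\lesssim\mathbb E\Big[\frac{|Y|}{R(|Y|)}\Big]\lesssim\mathbb E[1/p_{|Y|}],$$
which implies (4.1) for every $r\ge0$.

(ii) Let $a_n=\#\{j\ge1:p_j\ge1/n\}$. If $p_{\lceil|Y|/2\rceil}<1/n$, then $|Y|\ge2a_n$. Since $p_{\lceil j/2\rceil}\asymp p_j$,
$$\sum_n\mathbb P(|Y|\ge2a_n)\ge\mathbb E[1/p_{\lceil|Y|/2\rceil}]-1=\infty.$$
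We show that observations of this size make the error jump. For a finite set $A$ define
$$\Delta_n(A)=\sum_{j\in A}\big[(1+np_j)\mathbf 1\{X_{n,j}=0\}-\mathbf 1\{X_{n,j}=1\}\big].$$
Then
$$\Delta_n(Y_{n+1})=(K_{n+1,1}-nM_{n+1})-(K_{n,1}-nM_n).\tag{4.5}$$
The $j$-th summand of $\Delta_n(A)$ has mean $(1-p_j)^n-p_j\mathbb P(X_{n,j}=1)$ and second moment at most $4/e+1<4$.

If $|A|\ge2a_n$, at least half of the elements of $A$ have $p_j<1/n$. So for large $n$, uniformly in such $A$,
$$\mathbb E\Delta_n(A)\ge|A|/8-R(0)\ge|A|/10,\qquad\mathbb E[\Delta_n(A)^2]\le4|A|^2,$$
the second bound by Minkowski's inequality. The Paley–Zygmund inequality gives $\mathbb P(\Delta_n(A)\ge a_n/10)\ge1/1600$.

Moreover $\mathbb E[nM_n]\le a_n+nR(a_n)\lesssim a_n$. We can thus fix $C$ such that $\mathbb P(nM_n>Ca_n)\le1/3200$ for large $n$. Let
$$E'_n=\{|Y_{n+1}|\ge2a_n\},\qquad E_n=E'_n\cap\{\Delta_n(Y_{n+1})\ge a_n/10,\ nM_n\le Ca_n\}.$$
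Conditioning on $Y_{n+1}$ gives $\mathbb P(E_n)\ge\mathbb P(E'_n)/3200$. By Lemma 2.1, infinitely many $E_n$ occur with positive probability.

On the event $\{\hat M_n/M_n\to1\}$, identity (4.5) and $M_{n+1}\le M_n$ give $\Delta_n(Y_{n+1})=o(nM_n)$, so only finitely many $E_n$ occur. This event therefore has probability less than one. By the Hewitt–Savage law, its probability is zero. $\square$

When $p_j\asymp j^{-1/\alpha}$, the criterion is $\mathbb E|Y|^{1/\alpha}<\infty$. In the Bernoulli product model $|Y|$ has exponential moments, so Theorem 4.1 contains the consistency result of Ayed et al. (2019a).

We next prove the converse of Theorem 2.1. The trimming level can be read from the data. With $K_n$ the number of distinct features in the sample, set
$$\hat\alpha_n=\frac{\log K_n}{\log n},\qquad\hat r_n=\Big\lceil\frac1{1-\hat\alpha_n}\Big\rceil,\qquad\tilde M_n=\hat M_n^{(\hat r_n)},$$
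taking $\hat r_n=0$ unless $1\le K_n<n$.

**Theorem 4.2.** *For every regularly varying $p$ with index $\alpha\in(0,1)$ and every envelope $h$, the following are equivalent.*

*(a) Some estimator is strongly consistent for every law in $\mathscr P(p,h)$.*

*(b) $\mathcal I(p,h)<\infty$.*

*(c) For each integer $r>\alpha/(1-\alpha)$, $\hat M^{(r)}_n$ is strongly consistent for every law in $\mathscr P(p,h)$.*

*(d) $\tilde M_n$ is strongly consistent for every law in $\mathscr P(p,h)$.*

*The Good–Turing estimator is strongly consistent for every law in $\mathscr P(p,h)$ if and only if $\int_1^\infty h(y)\,dy/y<\infty$.*

*Proof.* Theorem 2.1 shows that (a) implies (b), and (d) clearly implies (a).

Assume (b), and take a law in $\mathscr P(p,h)$. For $v\ge1$, Karamata's theorem gives
$$G(v)=\kappa\int_0^v(y/v)^{1/\alpha}\,\mathbb P(|Y|>y)\,dy+\int_v^\infty\mathbb P(|Y|>y)\,dy\lesssim h(v)R(v).$$
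Given $r>\alpha/(1-\alpha)$, choose $\gamma$ with $1/r<\gamma<1/\alpha-1$. For large $J$ and $y\ge b(J)$, (2.1) and (2.2) yield
$$G(y)\lesssim h(b(J))R(y)\lesssim R(J)\,(b(J)/y)^\gamma.$$
As $r\gamma>1$, the integral in (4.1) is $O(b(J))$. The $J$-th term of (4.1) is then $O(h(J)b(J)/J)$, which is summable by (b). This proves (c).

To deduce (d), it suffices to show that $\hat\alpha_n\to\alpha$ almost surely. Indeed, $\hat r_n$ then eventually lies in a finite set of integers greater than $\alpha/(1-\alpha)$. We have $\mathbb EK_n\le a_n+nR(a_n)=n^{\alpha+o(1)}$. Markov's inequality and the Borel–Cantelli lemma along powers of two, with the monotonicity of $K_n$, give $\limsup\hat\alpha_n\le\alpha$. For $\delta\in(0,1)$, the probability that some feature with $p_j\ge n^{\delta-1}$ is unseen at time $n$ is at most $a_ne^{-n^\delta}$. This is summable, so $\liminf\hat\alpha_n\ge\alpha(1-\delta)$. Now let $\delta\to0$.

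Finally, by (2.1), $\mathbb E[1/p_{|Y|}]$ is finite if and only if $\sum_k\mathbb P(|Y|\ge3^k)/p_{3^k}$ is finite. The terms of this series are $O(h(3^k))$ for every law in $\mathscr P(p,h)$. For the laws $P_\theta$ of Section 2.1 and $k\ge k_0$, they are at least $\pi_k/p_{3^k}\asymp h(3^k)$. The last assertion follows from Theorem 4.1. $\square$

By Theorem 4.1 and the convergence of $\hat\alpha_n$, the estimator $\tilde M_n$ is also strongly consistent under every regularly varying law for which $\hat M_n$ is. The next corollary shows that the improvement is strict.

**Corollary 4.1.** *Let $p_j\simeq c\,j^{-1/\alpha}(\log j)^\xi$, with $c>0$ and $\xi\in\mathbb R$. A strongly consistent estimator for $\mathscr P(p,h)$ exists if and only if*
$$\int_1^\infty h(y)^{1/(1-\alpha)}\,\frac{dy}y<\infty.$$
*For $h(y)\asymp(\log y)^{-\beta}$ this means $\beta>1-\alpha$, while the Good–Turing estimator requires $\beta>1$.*

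*Proof.* Taking logarithms in (2.2) gives $\log b(y)\simeq\log y$. So $\sqrt y\le b(y)\le y$ for large $y$, and (2.2) becomes $b(y)/y\asymp h(b(y))^{\alpha/(1-\alpha)}$. Therefore
$$h(y)^{1/(1-\alpha)}\lesssim \frac{h(y)b(y)}{y}\lesssim h(\sqrt y)^{1/(1-\alpha)}.$$
The integrals of the two outer expressions against $dy/y$ differ by a factor of two. $\square$

**Remark 4.1.** In the range gained by trimming, the missing mass need not concentrate. Suppose that $\int_1^\infty h(y)\,dy/y=\infty$, and sample from any $P_\theta$. For $z\in(0,1)$, the events $\{\sigma_k\le z/p_{3^k}\}$ are independent and have nonsummable probabilities, so infinitely many occur. For large such $k$ and $n=\lceil2z/p_{3^k}\rceil$, we have $M_n\le R(3^k)$. On the other hand,
$$\mathbb EM_n\ge R(a_n)/4\simeq(2z)^{\alpha-1}R(3^k)/4.$$
Letting $z\to0$ gives $\liminf M_n/\mathbb EM_n=0$ almost surely. If $\mathcal I(p,h)<\infty$, we still have $\tilde M_n/M_n\to1$.

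**Remark 4.2.** The advantage of trimming concerns almost sure convergence. If $h(y)\to0$, then for every law in $\mathscr P(p,h)$ we have $\lambda_t\lesssim h(J_t)\to0$ and $\mathbb EK(2t)\le3J_t$. Proposition 3.1 with $r=0$, together with the bound $M(s)\ge R(K(2t))$ on $[t,2t]$, then shows that $\hat M_n/M_n\to1$ in probability.

## References

Ayed, F., Battiston, M., Camerlenghi, F. and Favaro, S. (2019a). Consistent estimation of the missing mass for feature models. arXiv:1902.10530.

Ayed, F., Battiston, M., Camerlenghi, F. and Favaro, S. (2019b). A Good–Turing estimator for feature allocation models. arXiv:1902.10490.

Ben-Hamou, A., Boucheron, S. and Ohannessian, M. I. (2017). Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli* 23, 249–287.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

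Chatterjee, S., Diaconis, P. and Holmes, S. (2025). Estimating the size of a set using cascading exclusion. arXiv:2508.05901.

Colwell, R. K. et al. (2012). Models and estimators linking individual-based and sample-based rarefaction, extrapolation and comparison of assemblages. *J. Plant Ecol.* 5, 3–21.

Crane, H. and Dempsey, W. (2018). Edge exchangeable models for interaction networks. *J. Amer. Statist. Assoc.* 113, 1311–1326.

Eriksson, E. (2026). The unseen species problem revisited. arXiv:2602.08769.

Feldman, V., Kale, S., Raman, V., Talwar, K. and Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1893–1901.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16, 643–660.

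Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Structures Algorithms* 47, 99–108.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* 40, 237–264.

Ionita-Laza, I., Lange, C. and Laird, N. M. (2009). Estimating the number of unseen variants in the human genome. *Proc. Natl. Acad. Sci. USA* 106, 5008–5013.

Janson, S. (2018). On edge exchangeable random graphs. *J. Stat. Phys.* 173, 448–484.

Kochen, S. and Stone, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* 8, 248–251.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Mori, T. (1976). The strong law of large numbers when extreme terms are excluded from sums. *Z. Wahrsch. Verw. Gebiete* 36, 189–194.

Mossel, E. and Ohannessian, M. I. (2015). On the impossibility of learning the missing mass. arXiv:1503.03613.

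Ohannessian, M. I. and Dahleh, M. A. (2012). Rare probability estimation under regularly varying heavy tails. *Proceedings of the 25th Annual Conference on Learning Theory*.
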